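# PAC = PAExact by Repeated Majority of Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Gavinsky proved that every PAC-learnable class can be learned to exponentially small error, in polynomial time, from equivalence queries with random counterexamples. We give a short proof. The booster consists of two nested loops around the update $G\leftarrow Maj(H,G,g)$, and its analysis rests on one recurrence. It uses deterministic hypotheses, filters no examples and estimates no probabilities. The results on prediction, bounded poly-bit distributions and parallel learning follow from the same booster.

A second short argument improves the query bound of Bshouty and Gavinsky for error $\eta$ from $w\log^5(1/\eta)+\log^6(1/\eta)$ to $O(w\log^2(1/\eta))$. Here $w$ is the sample size of the PAC learner at constant accuracy.

## 1. Introduction

A learner in the Probably Almost Exact (PAExact) model of Bshouty, Jackson and Tamon [BJT02] proposes hypotheses and receives random points on which they are wrong. It must reach negligible error in polynomial time. Every PAExact-learnable class is PAC-learnable [BJT02]. Bshouty and Gavinsky [BG02] proved the converse, so

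$$\text{PAC-learnable}=\text{PAExact-learnable}.$$

They gave two constructions. The first is a recursion modelled on Schapire's booster [S90]. It reaches quasi-polynomially small error with deterministic hypotheses. The second simulates the branching-program booster of [MA00]. It reaches error $1/2^{poly}$ with randomized hypotheses.

Bshouty [B04] later obtained a polynomial-time prediction strategy with mistake probability $poly(\log t)/t$ at trial $t$. Głuch and Urbanke [GU21] used a clipped majority vote to learn a class of VC-dimension $V$ to error $\eta$ with $O(V\log^9(1/\eta))$ queries (see [SSG24] for the bound in this form).

The proofs in [BG02] and [GU21] need the PAC learner to be accurate on particular *regions*: the set where two hypotheses disagree, a node of a branching program, or one level of a vote. Counterexamples may seldom land in such a region. These proofs therefore need a threshold, a separate case for regions that are too light to sample, and a bound on the damage those regions cause.

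We ask for accuracy only on *the whole error set of a hypothesis*. The oracle samples such a set exactly, in one query, however light it is. Given $H$ and $G$, we train $g$ on an even mixture of their counterexamples and replace $G$ by $Maj(H,G,g)$. If we start from the negation of $H$, then after $k$ steps the error of $G$ is at most half the error of $H$, plus $2^{-k}$. Repeating this $k$ times proves the theorem. No earlier boosting theorem is used.

Several ingredients come from earlier work. The majority of three is Schapire's. So is the first distribution in each of our stages, which [BG02] also uses. Halving the error in stages appears in [BG02].

The closest precedent may be [B04], of which only the abstract was available to us. As we recall it, that paper builds a PAExact booster with deterministic hypotheses and exponentially small error. It refines the current hypothesis by a sequence of new ones, possibly with the same unanimity rule that our majorities compute. We therefore claim neither that result nor the rule as new, and our detailed comparison is with [BG02] and [GU21] only. What we offer is the proof by unfiltered sampling and one recurrence.

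Section 2 fixes the models. Section 3 contains the complete proof and its consequences. Section 4, which is not needed for the equivalence, gives the improved query bound.

## 2. Learning Models and Definitions

The target is a function $f:X\to\{-1,+1\}$ from a known class $C$, and $D$ is an unknown distribution on $X$. As in [BG02], $I_f$ denotes the problem size, and algorithms may use its value. Hypotheses are circuits and need not belong to $C$. Logarithms are to base 2. For a hypothesis $h$ put

$$W(h)=\{x: h(x)\neq f(x)\},\qquad err(h)=D(W(h)).$$

**Equivalence query according to $D$** [B97]. The query $\mathrm{EQ}_D(h)$ is answered "YES" if $err(h)=0$. Otherwise it returns $(x,f(x))$, where $x$ is a fresh draw from $D(\cdot\mid W(h))$.

**PAC** [V84]. A PAC learner $A(\epsilon,\delta)$ receives $m(\epsilon,\delta)$ independent examples $(x,f(x))$. For every $f\in C$ and every distribution of $x$, with probability at least $1-\delta$ its output has error at most $\epsilon$ under that distribution. The class is *PAC-learnable* if it has such a learner with running time $poly(1/\epsilon,\log(1/\delta),I_f)$.

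**PAExact** [BJT02]. The class is *PAExact-learnable* if some algorithm with access to $\mathrm{EQ}_D$ runs in time $poly(\log(1/\delta),I_f)$ and, for every $f$ and $D$, outputs a hypothesis of error $I_f^{-\omega(1)}$ with probability at least $1-\delta$. Requiring error $0$ gives the **PExact** model [B97].

**Probabilistic Prediction (PP)** [HLW94]. In each trial the learner sees a fresh $x\sim D$, predicts $f(x)$, and is told whether it was wrong. The class is *$\eta$-PP-learnable* if, with probability at least $1-\delta$, the learner reaches a predictor of error at most $\eta$ after $poly(\log(1/\delta),I_f)$ mistakes. The time per trial must obey a bound of the same form.

## 3. Boosting with Two Error Sets

This section proves two theorems.

**Theorem 1** *Let $A$ be a polynomial-time PAC learner for $C$. Let $0<\eta,\delta<1$ and $k=\lceil\log(3/\eta)\rceil$. There is an algorithm that, with probability at least $1-\delta$, outputs a hypothesis of error at most $\eta$. It runs in time $poly(\log(1/\eta),\log(1/\delta),I_f)$ and makes at most*

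$$k^2\left(m\!\left(\tfrac1{8k},\tfrac{\delta}{k^2}\right)+2\right)$$

*queries to $\mathrm{EQ}_D$, all with deterministic hypotheses.*

**Theorem 2** *Let $C$ be PAC-learnable and let $p=p(I_f)$ be any polynomial. Then:*

1. *$C$ is PAExact-learnable, and error $2^{-p}$ can be achieved.*
2. *$C$ is $2^{-p}$-PP-learnable.*
3. *$C$ is PExact-learnable under bounded poly-bit distributions, that is, discrete distributions whose nonzero point masses are all at least $2^{-p}$.*

Part 1, with the reverse implication from [BJT02], gives PAC = PAExact.

The booster calls $A$ through the following procedure. In this section $r=2$.

```
Fit(h_1,...,h_r ; γ, δ')

1) Ask EQ_D(h_i) once for each i. On "YES", stop the
   entire learning algorithm and output that h_i.
2) Run A(γ/r, δ'). To supply each example, choose i
   uniformly from {1,...,r} and ask EQ_D(h_i).
3) Return the output g of A.
```

**Lemma 3** *If Fit does not stop in step 1, then with probability at least $1-\delta'$,*

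$$D\big(W(g)\cap W(h_i)\big)\le\gamma\cdot err(h_i)\qquad\text{for every } i. \tag{1}$$

**Proof.** The examples are independent draws from $D'=\frac1r\sum_i D(\cdot\mid W(h_i))$, labelled by $f$. With probability at least $1-\delta'$ we have $D'(W(g))\le\gamma/r$. This says that $\sum_i D(W(g)\mid W(h_i))\le\gamma$, so each term is at most $\gamma$. $\diamond$

Here is the booster. We call one pass through the outer loop a *stage*.

```
Boost(k, δ)

H ← the constant +1
Repeat k times:
    G ← −H
    Repeat k times:
        g ← Fit(H, G ; 1/(4k), δ/k²)
        G ← Maj(H, G, g)
    H ← G
Output H
```

**Claim 4** *Suppose a stage starts with $H$, and each of its $k$ calls to Fit returns a hypothesis satisfying (1). Then the stage ends with a hypothesis of error at most $\frac12 err(H)+2^{-k}$.*

**Proof.** Write $G_0=-H$ and $G_j=Maj(H,G_{j-1},g_j)$ for $1\le j\le k$. By induction, $G_j$ disagrees with $H$ exactly where all of $g_1,\dots,g_j$ disagree with $H$.

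Let $x$ be a point where $G_j$ is wrong.

- If $H$ is wrong at $x$, then $G_j$ agrees with $H$ there. Hence so does some $g_i$ with $i\le j$, and $x\in W(g_i)\cap W(H)$.
- If $H$ is right at $x$, then the other two voters are both wrong, and $x\in W(g_j)\cap W(G_{j-1})$.

Applying (1) to these $j+1$ sets gives

$$err(G_j)\;\le\;\frac{j}{4k}\,err(H)+\frac1{4k}\,err(G_{j-1})\;\le\;\frac14\,err(H)+\frac12\,err(G_{j-1}).$$

Since $err(G_0)\le1$, induction gives $err(G_j)\le\frac12 err(H)+2^{-j}$. $\diamond$

**Proof of Theorem 1.** An answer "YES" yields an output of error $0$. Each call to Fit, conditioned on the past, violates (1) with probability at most $\delta/k^2$. So with probability at least $1-\delta$ no call violates it. In that case Claim 4 and induction show that $err(H)\le 2^{-i}+2\cdot2^{-k}$ after $i$ stages. After $k$ stages the error is at most $3\cdot2^{-k}\le\eta$.

There are at most $k^2$ calls to Fit, each running $A(1/(8k),\delta/k^2)$ once. This gives the query bound. All hypotheses are nodes of one growing circuit. Each stage adds a negation, and each call adds an output of $A$ and one majority gate. The circuit size and the running time are therefore polynomial in $k$, $\log(1/\delta)$ and $I_f$. $\diamond$

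**Proof of Theorem 2.** We may assume $p\ge I_f$. Apply Theorem 1 with $\eta=2^{-p-1}$. Part 1 is immediate. Part 3 holds because, under such a distribution, a set of probability less than $2^{-p}$ has probability $0$.

For part 2, answer each query $\mathrm{EQ}_D(h)$ by predicting with $h$ until the first mistake. If $err(h)=0$, the predictor is already perfect. Otherwise a mistake occurs almost surely, and the point where it occurs has distribution $D(\cdot\mid W(h))$. Each query thus costs at most one mistake. When the booster ends, predict with its output. The work in any trial is at most the booster's total running time plus one evaluation of a hypothesis. $\diamond$

In part 3 it is enough that $A$ works on bounded poly-bit distributions, because $D'(x)\ge D(x)/2$ whenever $D'(x)\neq0$.

### 3.1. Learning in Parallel

A parallel learner uses polynomially many processors and polylogarithmic time, and may ask many queries at once.

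**Theorem 5** *Parallel PAC-learnability implies parallel PAExact-learnability.*

**Proof.** Run Boost with $\eta=I_f^{-\log I_f}$, so that $k=O(\log^2 I_f)$. Within one call to Fit the two hypotheses are fixed, so all the queries can be asked together. The computation is thus a sequence of $k^2$ rounds. Each round consists of one batch of queries and one run of the parallel PAC learner. The gates placed above the outputs of that learner add depth $O(k^2)$. $\diamond$

## 4. Error $\eta$ with $O(w\log^2(1/\eta))$ Queries

The explicit bound in [BG02] is stated for a PAC learner of constant accuracy, and it allows queries with randomized hypotheses. If such a hypothesis $h$ is wrong at $x$ with probability $u(x)$, then $err(h)=E_D[u]$. The query $\mathrm{EQ}_D(h)$ returns a labelled point whose density with respect to $D$ is $u(x)/err(h)$. In this setting we prove the following.

**Theorem 6** *Let $A$ be a polynomial-time PAC learner for $C$, let $w=m(1/12,1/12)$, and let $0<\eta,\delta\le1/2$. With $O(w\log^2(1/(\eta\delta)))$ queries on randomized hypotheses, one can find a deterministic hypothesis that has error at most $\eta$ with probability at least $1-\delta$. The running time is $poly(\log(1/(\eta\delta)),I_f)$.*

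### 4.1. The Booster

We randomize a vote so that its own counterexamples form the next boosting distribution. Bounded weights that decay with the margin are familiar from MadaBoost [DW00] and FilterBoost [BS07]. Summing the weights to form a potential goes back at least to Impagliazzo [I95]. Clipping the vote is taken from [GU21].

Let $B$ be the least positive integer with $(4B+4)2^{-B}\le\eta\delta$, and put $N=2B+1$. The algorithm keeps a vote $F:X\to\{-B,\dots,B\}$. On input $x$, the hypothesis $h_F$ tosses $|F(x)|+1$ fair coins. It outputs $-\mathrm{sign}\,F(x)$ if all are heads, and $\mathrm{sign}\,F(x)$ otherwise. We take $\mathrm{sign}\,0=+1$.

```
Vote(B)

F ← 0
Repeat 2NB times:
    g ← A(1/12, 1/12), with examples from EQ_D(h_F)
    F ← max(−B, min(B, F + g))
Output sign F
```

### 4.2. The Analysis

**Proof of Theorem 6.** Let $z=z(x)=f(x)F(x)$. The hypothesis $h_F$ is wrong at $x$ with probability $q(z)$, where

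$$q(z)=\begin{cases}2^{-z-1}& z\ge0,\\ 1-2^{z-1}& z<0.\end{cases}$$

The function $q$ is positive and decreasing, and $q(z-1)\le2q(z)$. Define

$$\varphi(z)=\sum_{i=z}^{B}q(i),\qquad \Phi=E_D[\varphi(z)].$$

Initially $\Phi=\varphi(0)<1$. Since $q(z)\le\varphi(z)\le Nq(z)$, we always have

$$err(h_F)\le\Phi\le N\cdot err(h_F). \tag{2}$$

Fix $F$ and consider one round, with primes marking the new values. Where $g$ is right, $\varphi$ falls by $q(z)$, except that it is unchanged if $z=B$. Where $g$ is wrong, $\varphi$ rises by at most $q(z-1)\le2q(z)$. Hence at every point

$$\varphi(z')\le\varphi(z)-q(z)+3q(z)\mathbf 1[g\ne f]+q(B). \tag{3}$$

The examples given to $A$ have density $q(z)/err(h_F)$ with respect to $D$. Under that distribution the expected error of $g$ is at most $\frac1{12}+\frac1{12}$. That is,

$$E_g\,E_D\big[q(z)\mathbf 1[g\ne f]\big]\le\tfrac16\,err(h_F).$$

Taking expectations in (3) and then using (2), we get

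$$E_g[\Phi']\le\Phi-\tfrac12 err(h_F)+q(B)\le\Big(1-\frac1{2N}\Big)\Phi+2^{-B-1}.$$

After $2NB$ rounds, therefore,

$$E[\Phi]\le e^{-B}+N2^{-B}\le(2B+2)2^{-B}.$$

Wherever $\mathrm{sign}\,F$ is wrong we have $z\le0$, and so $q(z)\ge1/2$. Thus $err(\mathrm{sign}\,F)\le2\,err(h_F)\le2\Phi$, and the expected error of the output is at most $\eta\delta$. By Markov's inequality, the error exceeds $\eta$ with probability at most $\delta$.

Finally, $B=O(\log(1/(\eta\delta)))$. Each of the $O(B^2)$ rounds makes $w$ queries. It adds one output of $A$ and one clipped addition to the circuit for $F$. This gives the query and time bounds. $\diamond$

### 4.3. The Complexity of the Two Boosters

The simulation in the proof of Theorem 2 also applies to $h_F$, with fresh coins in each trial. Given a budget of $d$ mistakes, with $d/w$ larger than a suitable constant, Theorem 6 yields a predictor of error

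$$2^{-\Omega(\sqrt{d/w})}.$$

The failure probability obeys the same bound. The corresponding error in [BG02] is $2^{-\min(d^{1/6},(d/w)^{1/5})}$.

Suppose now that $C$ has VC-dimension $V$ and that a concept consistent with a sample can be found in polynomial time. Under the usual measurability assumptions, any such algorithm is a PAC learner with $m(\epsilon,\delta)=O((V\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ [BEHW89]. For constant $\delta$ and $k=\lceil\log(3/\eta)\rceil$, the query bounds are as follows.

| Queried hypotheses | Earlier bound | This paper |
|---|---|---|
| Deterministic | $O(Vk^9)$ [GU21] | $O(Vk^3\log k)$, Theorem 1 |
| Randomized | $O(Vk^5+k^6)$ [BG02] | $O(Vk^2)$, Theorem 6 |

## 5. Open Problems

1. Can the bound of Theorem 6 be attained when all queried hypotheses are deterministic?
2. Can a polynomial-time learner reach error $\eta$ with $O(w\log(1/\eta))$ queries, for constant $\delta$?
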